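\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\Dh}{\widehat\Delta}
\newcommand{\vh}{\widehat v}
\newcommand{\vl}{\underline v}
\newcommand{\ys}{y_\star}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\triage}{\textnormal{\textsc{Triage}}}
\newcommand{\beside}{\textnormal{\textsc{Beside}}}
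\newcommand{\Fair}{\textnormal{\textsc{Fair}}}
\newcommand{\Drop}{\textnormal{\textsc{Drop}}}
\newcommand{\Measure}{\textnormal{\textsc{Measure}}}

\title{Nearly Instance-Optimal Active Learning with Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many measurements are needed to find the best safe arm among $N$ arms in a transductive linear bandit whose reward and $m$ constraints are all unknown. Camilleri et al.\ (2022) proved an upper bound and an oracle lower bound for this problem, and conjectured that the upper bound is nearly optimal. We show instead that the oracle bound is nearly attainable. Let $\rho_\eps$ be the cost of verifying the easiest $\eps$-correct answer when the instance is known. For every $\eps\ge0$ and every $\delta$, our $(\eps,\delta)$-PAC algorithm uses $O(\rho\,[\log(2m)\log N+\log(1/\delta)+\log\log\rho])$ samples, where $\rho=3+\rho_{\eps/2}$. The quantity $\rho_{\eps/2}$ is at most a constant times the earlier complexity measure, and can be smaller by a factor of order $1/\eps^2$. We also prove an instance-wise lower bound in terms of $\rho_{2\eps}$, and show that the product $\log(2m)\log N$ is necessary up to a factor $\log\log N$.
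\end{abstract}

\section{Introduction}

A learner that tunes a pricing rule or a treatment protocol must usually deliver a decision that performs well and also respects constraints, such as a budget or a limit on side effects. Performance and constraints are estimated from the same experiments. A competing decision can then be dismissed for either of two reasons: it is unsafe, or it is worse than some safe decision. These reasons call for different measurements, and their costs may be far apart. An oracle who knew the environment would pay only for the cheaper one. A learner knows neither which reason is cheaper nor which safe decision to compare against.

Camilleri, Wagenmaker, Morgenstern, Jain and Jamieson \cite{CWMJJ} modeled this task as a linear bandit and proposed the algorithm \beside. Its sample complexity does not match their oracle lower bound. They conjectured that the lower bound is the loose one, and left matching instance-dependent bounds as an open problem.

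We show that the learner's ignorance costs only logarithmic factors, at every confidence level and with no additive dependence on the dimension. Our main tool is a rule that examines three arms and discards one of them. The rule protects the oracle's answer whenever the \emph{other two} arms are poor answers and are well measured, even if the oracle's answer has hardly been measured at all. Multiplicative weights then turn this weak rule into a nearly optimal experimental design.

\subsection{Linear Bandits with Safety Constraints}

We use the model of \cite{CWMJJ}. The learner knows a threshold $\gamma$ and finite sets $\X,\Z\subset\R^d$, where $\X$ spans $\R^d$ and $N=|\Z|\ge2$. An instance consists of unknown vectors $\theta,\mu_1,\dots,\mu_m\in\R^d$. These vectors and the elements of $\X$ and $\Z$ have Euclidean norm at most one. At time $t$ the learner chooses $x_t\in\X$ and observes
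\[
r_t=\theta^\top x_t+\zeta_{t,0},\qquad s_{t,i}=\mu_i^\top x_t+\zeta_{t,i}\quad(i\in[m]).
\]
The noise vector $\zeta_t$ is independent of $x_t$ and of the past. Its coordinates have mean zero and variance at most one, and may depend on each other. This includes the i.i.d.\ subGaussian noise of \cite{CWMJJ}. At a stopping time $\tau$ the learner returns an arm $\widehat z\in\Z$.

The \emph{value} and the \emph{violation} of an arm are
\[
f(z)=\theta^\top z,\qquad v(z)=\max_{i\in[m]}\mu_i^\top z-\gamma .
\]
An arm is safe if $v(z)\le0$, and $z_*$ denotes a safe arm of largest value. For $\eps\ge0$, the correct answers are
\[
\Z_\eps=\{y\in\Z:\ v(y)\le\eps,\ \ f(y)\ge f(z)-\eps\text{ for every safe }z\in\Z\}.
\]

\begin{definition}[PAC learner]
A learner is $(\eps,\delta)$-PAC if $\P[\tau<\infty,\ \widehat z\notin\Z_\eps]\le\delta$ on every instance, including instances with no safe arm.
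\end{definition}

A \emph{design} is a distribution $\lambda$ on $\X$ for which $A(\lambda)=\sum_x\lambda_xxx^\top$ is invertible. The norm $\sigma_{\lambda,T}(u)=\|u\|_{A(\lambda)^{-1}}/\sqrt T$ is the scale of the estimation error in direction $u$ after $T$ samples from $\lambda$.

\begin{definition}[Oracle complexity]
A norm $\sigma$ \emph{settles} the pair $(y,z)$ at tolerance $\eps$ if
\begin{equation}\label{eq:settle}
\sigma(y)\le\eps-v(y)\qquad\text{and}\qquad
\Big[\ \sigma(z)<v(z)\quad\text{or}\quad\sigma(y-z)\le f(y)-f(z)+\eps\ \Big].
\end{equation}
It \emph{certifies} $y$ if it settles $(y,z)$ for every $z\in\Z$. We let $\rho_\eps$ be the infimum of all $T>0$ such that, for some design $\lambda$, the norm $\sigma_{\lambda,T}$ certifies some arm at tolerance $\eps$.
\end{definition}

A certified arm belongs to $\Z_\eps$. The quantity $\rho_\eps$ is nonincreasing in $\eps$, and it is finite for $\eps>0$ whenever a safe arm exists. If $0\notin\Z$ and $z_*$ exists, then
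\begin{equation}\label{eq:rho0}
\rho_0=\inf_\lambda\max\left\{\frac{\|z_*\|^2_{A(\lambda)^{-1}}}{v(z_*)^2},\
\max_{z\ne z_*}\min\left\{\frac{\|z\|^2_{A(\lambda)^{-1}}}{v(z)_+^2},\
\frac{\|z-z_*\|^2_{A(\lambda)^{-1}}}{(f(z_*)-f(z))_+^2}\right\}\right\}.
\end{equation}
For $m=1$ this is exactly the quantity in the oracle lower bound of \cite[Appendix A]{CWMJJ}.

\paragraph{Mathematical Notation.}
We write $\|u\|_A^2=u^\top Au$ and $a_+=\max\{a,0\}$. Logarithms are natural, and $c,C$ denote positive universal constants.

\section{Safe Best-Arm Identification in Linear Bandits}

\subsection{Algorithm Definition}

Our algorithm, \triage, is given in Algorithm~\ref{alg:main}. It doubles a guess $n$ of the oracle complexity and runs three phases for each guess. We first describe its components.

\paragraph{Design.}
For a distribution $\pi$ on $\Z^2$, let $\Fair(\pi)$ be a design that minimizes
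\[
\Phi_\pi(\lambda)=\E_{(y,z)\sim\pi}\sum_{u\in\{y,\,z,\,y-z\}\setminus\{0\}}\log\|u\|^2_{A(\lambda)^{-1}}
\]
to within an additive error $10^{-4}$. The infimum is finite because $A(\lambda)\preceq I$.

\paragraph{Estimation.}
For odd $B$, the call $\Measure(\lambda,n,B)$ collects $B$ blocks of $n$ fresh samples, with actions drawn independently from $\lambda$. From block $b$ it computes $\widehat\theta^b=\frac1nA(\lambda)^{-1}\sum_tx_tr_t$ and $\widehat\mu_i^b=\frac1nA(\lambda)^{-1}\sum_tx_ts_{t,i}$. It returns
\[
\Dh(y,z)=\operatorname*{median}_{b}\,(y-z)^\top\widehat\theta^b,\qquad
\vh(z)=\max_i\operatorname*{median}_{b}\,z^\top\widehat\mu_i^b-\gamma,\qquad
w=8\sigma_{\lambda,n}.
\]
Note that $\Dh(y,z)=-\Dh(z,y)$. We write $\vl(z)=\vh(z)-w(z)$. The pair $(y,z)$ \emph{passes} in this call if
\[
2w(y)\le\eps-\vh(y)\qquad\text{and}\qquad
\Big[\ 2w(z)<\vh(z)\quad\text{or}\quad2w(y-z)\le\Dh(y,z)+\eps\ \Big].
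\]

\paragraph{The three-arm rule.}
The rule $\Drop_\alpha$ takes a triple of arms, possibly with repetitions. Using the latest estimates, it returns one entry according to the first step that applies.
\begin{enumerate}
\item If some entry $a$ has $\vl(a)>\alpha$, return it.
\item If two entries $a,b$ have $|\Dh(a,b)|+w(a-b)\le5\eps/12$, return whichever of the two has the larger $\vl$.
\item Return an entry of smallest score, where the score of $a$ against the other entries $b,c$ is
\[
S(a)=\Dh(a,b)+\Dh(a,c)-75\,w(b-c).
\]
\end{enumerate}
Any remaining choice is made by a fixed ordering of $\Z$, so the returned arm does not depend on the order of the entries.

\begin{algorithm}[t]
\caption{\triage}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} tolerance $\eps\ge0$, confidence $\delta\in(0,1)$
\State $R\gets\lceil50\log N\rceil$, \quad $B\gets$ least odd integer $\ge\log(6m)+1000\big(2+\frac1R\log\frac1\delta\big)$
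\For{stage $k=1,2,\dots$}
  \State $n\gets2^k$, \quad $B_k\gets$ least odd integer $\ge\log(4k^2mN^2/\delta)$
  \Statex \quad\texttt{// Phase 1: put constant mass on good answers}
  \For{$\alpha=0$ and then $\alpha=\eps/2$, in two separate runs}
    \For{$\ell=1,\dots,R$}
      \State $p_\ell(y)\propto2^{-\sum_{j<\ell}\loss_j(y)}$ for $y\in\Z$
      \State call $\Measure(\Fair(p_\ell\otimes p_\ell),n,B)$
      \State $\loss_\ell(y)\gets\P_{(z,z')\sim p_\ell\otimes p_\ell}[\Drop_\alpha(y,z,z')=y]$ for $y\in\Z$
    \EndFor
  \EndFor
  \State $\bar p\gets$ average of the $2R$ distributions $p_\ell$ of this stage
  \Statex \quad\texttt{// Phase 2: learn a design that certifies one of them}
  \For{$\ell=1,\dots,R$}
    \State $K_\ell(y,z)\gets$ number of earlier rounds of this loop in which $(y,z)$ passed
    \State $q_\ell(z\mid y)\propto2^{-K_\ell(y,z)}$, \quad $\pi_\ell(y,z)\gets\bar p(y)\,q_\ell(z\mid y)$
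    \State $\lambda_\ell\gets\Fair(\pi_\ell)$; call $\Measure(\lambda_\ell,n,B)$
  \EndFor
  \Statex \quad\texttt{// Phase 3: verify}
  \State $\bar\lambda\gets\frac1R\sum_\ell\lambda_\ell$; call $\Measure(\bar\lambda,81n,B_k)$
  \State \textbf{if} there is $y$ such that $(y,z)$ passes for every $z\in\Z$, \textbf{return} $y$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Phase 1.}
By symmetry, an arm drawn from $p_\ell$ has expected loss at least $1/3$. Multiplicative weights therefore force every arm to have constant average loss, including the oracle's answer $\ys$. Once $n$ is large enough, $\ys$ is rarely dropped unless its triple contains another entry that is almost as easy to certify. So $\bar p$ must put constant mass on such arms. The two values of $\alpha$ cover the cases where $\ys$ is safe and where it is slightly unsafe.

\paragraph{Phase 2.}
For each candidate $y$, the weights $q_\ell(\cdot\mid y)$ move toward the competitors that have seldom been dismissed. For some $y$, every competitor ends up dismissed in a constant fraction of the rounds. The average design then certifies $y$.

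\paragraph{Phase 3.}
The certificate is checked on fresh samples. Correctness depends only on this phase, so a guess $n$ that is too small does no harm.

\begin{remark}[Computational Complexity]
Each round solves one convex program to constant accuracy (convexity is shown in Appendix~\ref{app:tools}) and evaluates $\Drop_\alpha$ at most $N^3$ times. The constants in our analysis are large, and we have not optimized them or run experiments.
\end{remark}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $\eps\ge0$ and $\delta\in(0,1)$, \triage{} is $(\eps,\delta)$-PAC. If $\rho_{\eps/2}<\infty$, then with probability at least $1-\delta$ it returns an arm of $\Z_\eps$ after at most
\[
C\,(1+\rho_{\eps/2})\Big(\log(2m)\log N+\log\frac1\delta+\log\log(3+\rho_{\eps/2})\Big)
\]
samples. The same bound holds for $\E[\tau]$.
\end{theorem}

To compare this with \cite{CWMJJ}, let $\Delta^\eps(z)=\max\{f(z')-f(z):z'\in\Z,\ v(z')\le-\eps\}$, with $\max\emptyset=-\infty$, and put
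\begin{align*}
H^{\rm safe}_\eps&=\inf_\lambda\max_{z\in\Z}\frac{\|z\|^2_{A(\lambda)^{-1}}}{\big(\min_i|\gamma-\mu_i^\top z|+v(z)_++\Delta^\eps(z)_++\eps\big)^2},\\
H^{\rm opt}_\eps&=\inf_\lambda\max_{z\in\Z}\frac{\|z-z_*\|^2_{A(\lambda)^{-1}}}{\big(v(z)_++\Delta^\eps(z)_++\eps\big)^2}.
\end{align*}
Apart from a lower-order term, Theorem~1 of \cite{CWMJJ} bounds the sample complexity of \beside{} by
\[
\operatorname{polylog}(1/\eps)\cdot\Big(\sup_{\eps'\ge\eps}H^{\rm safe}_{\eps'}\cdot\log\frac{mN}\delta+\sup_{\eps'\ge\eps}H^{\rm opt}_{\eps'}\cdot\log\frac N\delta\Big).
\]

\begin{proposition}\label{prop:compare}
For every $\eps>0$ and every instance with a safe arm, $\rho_{\eps/2}\le98\max\{H^{\rm safe}_\eps,H^{\rm opt}_\eps\}$.
\end{proposition}

Thus Theorem~\ref{thm:main} replaces the complexity measure by one that is never larger, up to a constant. It also removes the factor $\operatorname{polylog}(1/\eps)$ and allows $\eps=0$. The logarithmic factors of the two theorems are not ordered for all parameter values, but alternating the two algorithms at confidence $\delta/2$ achieves the smaller bound. The gain in the complexity measure can be polynomial, even with $m=1$.

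\begin{example}[Two arms]\label{ex:two}
Let $0<\eps\le1/4$, $\X=\{e_1,e_2\}$, $\Z=\{e_1,4\eps e_2\}$, $\theta=e_2$, $\mu_1=(-\frac12,\frac12)$ and $\gamma=0$. The only correct answer is $e_1$, and the uniform design gives $\rho_0\le8$. The second arm gives $H^{\rm opt}_\eps\ge1/(9\eps^2)$. So \triage{} uses $O(\log(2/\delta))$ samples, while the earlier bound is $\Omega(\eps^{-2}\log(2/\delta))$. That bound pays to compare the values of the two arms, although the second is cheaply shown to be unsafe.
\end{example}

\begin{example}[Multi-armed bandits]\label{ex:mab}
Let $\X=\Z=\{e_1,\dots,e_N\}$, $\theta=e_1$, $\mu_1=-e_2$, $\gamma=N^{-1/2}$ and $\eps\le2\gamma$. Putting half of the design on $e_1$ and spreading the rest evenly gives $\rho_0\le2N$. Only $e_2$ has safety margin at least $2\gamma$, so $H^{\rm safe}_{2\gamma}\ge N(N-2)/9$. The earlier bound pays to resolve the safety of all $N$ arms, although only that of $e_1$ matters.
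\end{example}

\subsection{Optimality of \triage}

\paragraph{The Oracle Bound Is Nearly Attainable.}
Taking $m=1$ and $\eps=0$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:oracle}
If $m=1$ and $\rho_0<\infty$, then with probability at least $1-\delta$, \triage{} identifies $z_*$ within $C(1+\rho_0)\log\big(N\log(3+\rho_0)/\delta\big)$ samples.
\end{corollary}

The lower bound of \cite{CWMJJ} has order $\rho_0\log(1/\delta)$. The two agree up to a universal constant when $\rho_0\ge1$ and $1/\delta\ge N\log(3+\rho_0)$. Together with Examples~\ref{ex:two} and~\ref{ex:mab}, this disproves the conjecture that the bound for \beside{} is nearly optimal.

\paragraph{Instance Optimality at Positive Tolerance.}
When $\eps>0$, a learner may spread its output over many correct answers without verifying any one of them. The next theorem shows that its measurements must nevertheless certify a single answer at twice the tolerance. As in the lower bounds of \cite{CWMJJ,Fiez}, the first statement concerns learners that remain correct without the norm bounds on the parameters.

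\begin{theorem}\label{thm:lower}
Let $\eps\ge0$ and $\delta\le0.1$. Suppose that all noise coordinates are standard Gaussian, and that the reward noise is independent of the constraint noise. Set $\kappa=1$ if the $m$ constraints share one noise variable, and $\kappa=m$ if their noises are independent. A learner that is $(\eps,\delta)$-PAC for all parameter vectors in $\R^d$ satisfies, on every instance,
\[
\E[\tau]\ \ge\ \frac{\rho_{2\eps}}{2160\,\kappa}\log\frac1\delta .
\]
If the learner is PAC only for parameters of norm at most one, the bound holds on instances whose parameters have norm at most $1/2$, with $\rho_{2\eps}$ replaced by $\rho_{2\eps}-144/\omega_\X$. Here $\omega_\X$ is the maximum over designs of the least eigenvalue of $A(\lambda)$.
\end{theorem}

\paragraph{The Remaining Gaps.}
Theorems~\ref{thm:main} and~\ref{thm:lower} differ by logarithmic factors, by a change of tolerance, and, under independent noise, by a factor $m$. The term $\log\log\rho_0$ already arises in testing the sign of a Gaussian mean \cite{Farrell}. The next theorem addresses the other gaps.

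\begin{theorem}\label{thm:necessary}
Let the noise coordinates be independent standard Gaussians. The following statements hold within the class of instances that obey the norm bounds.
\begin{enumerate}
\item[(a)] For all $m\ge1$ and all large $N$, there are $\X,\Z,\gamma$ with $|\Z|=N$ and a number $H\in[1,N^3]$ such that every $(0,0.1)$-PAC learner has, on some instance with $\rho_0\le H$,
\[
\E[\tau]\ge cH\Big(\log N+\frac{\log(2m)\log N}{\log\log N}\Big).
\]
\item[(b)] For $m=1$, $K\ge4$ and $0<\eps\le K^{-3/2}$, there are $\X,\Z,\gamma$ with $|\Z|=K+1$ such that every $(\eps,0.1)$-PAC learner has $\E[\tau]\ge K^3/40$ on some instance with $\rho_\eps\le32K^2$.
\item[(c)] For all large $m$, there are $\X,\Z,\gamma$ with $|\Z|=2$ such that, for every $(0,0.1)$-PAC learner, there is an instance on which it has $\E[\tau]\ge m/2$ while another $(0,0.1)$-PAC learner has $\E[\tau]\le C\log^5m$.
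\end{enumerate}
\end{theorem}

By (a), the product $\log(2m)\log N$ cannot be replaced by the sum $\log(mN)$ that a union bound would suggest. It is optimal up to a constant for bounded $m$, and up to $\log\log N$ in general. By (b), Theorem~\ref{thm:main} cannot hold with $\rho_\eps$ in place of $\rho_{\eps/2}$. By (c), under independent noise every learner loses a factor $m^{1-o(1)}$ against one tailored to the instance.

\subsection{The Role of Experiment Design}

The designs in \beside{} control the worst case over a set of directions. This is costly when the set contains a direction that the oracle can afford to ignore, as in Example~\ref{ex:two}. An average of log-variances behaves differently. Its minimizer does not change when the directions are rescaled, so it needs no gap estimates. Moreover, it competes with every other design on most of the mass.

\begin{lemma}\label{lem:fair}
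Let $\lambda=\Fair(\pi)$ and let $\lambda^\star$ be any design. With probability at least $0.999$ over $(y,z)\sim\pi$,
\[
\|u\|_{A(\lambda)^{-1}}\le100\,\|u\|_{A(\lambda^\star)^{-1}}\qquad\text{for all }u\in\{y,z,y-z\}.
\]
\end{lemma}

The lemma says nothing about the oracle's answer $\ys$, whose weight may be tiny. The score in $\Drop_\alpha$ is built to cope with this. Take $\eps=0$, and suppose that the oracle dismisses both $b$ and $c$ by comparing them with $\ys$. By the triangle inequality, it measures $b-c$ to within the sum of their two gaps. With a constant factor more samples, a fair design typically makes $w(b-c)$ much smaller than that sum. So if an arm $a$ does not lead $b$ and $c$ by a large multiple of $w(b-c)$, this is evidence that $a\ne\ys$.

\section{Related works}

\paragraph{Constrained Bandits.}
The closest work is \cite{CWMJJ}, from which we take the model and the benchmark \eqref{eq:rho0}. To our knowledge, its Theorem~1 was the best instance-dependent guarantee at finite confidence in this model. Lindner et al.\ \cite{Lindner} study a known reward with one unknown constraint. Their lower bound involves only the arms at least as good as the optimum, while their upper bound involves a larger set. Katz-Samuels and Scott \cite{KS} and Lardy et al.\ \cite{Lardy} treat unstructured arms. Das et al.\ \cite{Das} identify a safe mixture of arms. They prove asymptotic lower bounds for unstructured and linear bandits, and an asymptotic upper bound in the unstructured Gaussian case. Bian and Tan \cite{BT} study the fixed-budget error exponent. The works \cite{Wang,Shang} require safety during exploration, which we do not.

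\paragraph{Best-Arm Identification in Linear Bandits.}
Without constraints, the oracle design was introduced in \cite{Soare} and matched up to logarithmic factors in \cite{Fiez}. Online learning yields optimal algorithms as $\delta\to0$ \cite{Degenne}. In that limit, problems with several correct answers are governed by the easiest answer \cite{DK,JD}, and our definition of $\rho_\eps$ follows this idea. At moderate confidence, verification bounds can be far from attainable \cite{Simulator}, and a loss logarithmic in the number of answers is known to be necessary in combinatorial problems \cite{Chen}. The separation of exploration from verification follows \cite{Karnin,Chen}. Our estimator is a median-of-means version of the robust inverse propensity estimator of \cite{RIPS}.

\paragraph{Fair Allocation and Other Tools.}
The objective $\Phi_\pi$ applies proportional fairness \cite{Kelly} to statistical precision. Im et al.\ \cite{Im} use the same principle to schedule jobs of unknown size, and sums of logarithmic criteria are classical in optimal design \cite{Lauter}. The weight updates are those of \cite{LW,FS}. The hierarchy of measurement strengths behind Theorem~\ref{thm:necessary}(a) is inspired by the scheduling lower bound of Shmoys et al.\ \cite{SWW}. Part (c) uses the moment-matching method of \cite{LNS}.

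\section{Conclusion}

Finding the best safe arm costs only logarithmically more than the oracle complexity of verifying it. Two questions remain.

\paragraph{The Exact Overhead.}
When both $m$ and $N$ grow, our upper and lower bounds on the overhead differ by up to a factor $\log\log N$. We do not know which is sharp.

\paragraph{Large Arm Sets.}
\triage{} keeps explicit weights on arms and pairs. An implementation through an optimization oracle would make it applicable to constrained classification over large hypothesis classes.

\appendix

\section{Lower Bounds}

This appendix is independent of the proof of Theorem~\ref{thm:main}, which occupies Appendices~\ref{app:est}--\ref{app:main}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume $\E[\tau]<\infty$. Let $T_x$ be the number of pulls of $x$, and let $q$ be the law of $\widehat z$. Fix $s>0$ and a design $\lambda^0$ attaining $\omega_\X$. Put
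\[
M=\sum_x\big(\E[T_x]+s\lambda^0_x\big)xx^\top,\qquad r^2=\frac{\log(1/\delta)}{60\kappa},\qquad
\mathcal B=\{\xi:\|\xi\|_M\le r\},
\]
and let $\sigma(u)=\max_{\xi\in\mathcal B}\xi^\top u=r\|u\|_{M^{-1}}$. We will show that $\sigma/6$ certifies some arm at tolerance $2\eps$, which gives
\begin{equation}\label{eq:lbgoal}
\rho_{2\eps}\le36(\E[\tau]+s)/r^2 .
\end{equation}

\paragraph{Perturbations.}
For $\xi,\xi'\in\mathcal B$, the perturbation $(\xi,\xi')$ adds $\xi$ to $\theta$ and adds $\xi'$ to every $\mu_i$. The divergence between the two laws of an observation at $x$ is $d_x=\frac12(\xi^\top x)^2+\frac\kappa2(\xi'^\top x)^2$. Hence $\sum_x\E[T_x]d_x\le\kappa r^2=\frac1{60}\log\frac1\delta$.

The change-of-measure inequality \cite[Lemma 1]{KCG} states that $\sum_x\E[T_x]d_x\ge\mathrm{kl}(\P[E],\P'[E])$ for every event $E$ determined at the stopping time. Here $\P'$ is the perturbed law and $\mathrm{kl}$ is the binary relative entropy. (If $\tau$ may be infinite under $\P'$, apply it at $\tau\wedge t$ and let $t\to\infty$.) For $\delta\le0.1$ we have $\mathrm{kl}(\frac15,\delta)>\frac1{60}\log\frac1\delta$: this holds at $\delta=0.1$, and the left side has derivative at least $\frac19$ with respect to $\log\frac1\delta$. Therefore the answers that are incorrect for a given perturbation have $q$-mass less than $1/5$. In particular,
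\begin{equation}\label{eq:common}
\text{any two perturbations have a common correct answer in any set of $q$-mass at least $0.45$.}
\end{equation}

Let $V=\{z\in\Z:v(z)\le\sigma(z)\}$. Arms outside $V$ already satisfy the first alternative in \eqref{eq:settle}. For $z\in V$ and $\xi\in\mathcal B$, let $I(z,\xi)$ be a perturbation $(\xi,\xi')$ with $\xi'^\top z=-\sigma(z)$. It makes $z$ safe, so each of its correct answers $y'$ satisfies
\begin{equation}\label{eq:Iz}
\xi^\top(z-y')\le f(y')-f(z)+\eps .
\end{equation}
Since $q(\Z_\eps)\ge0.9$, one of the following cases occurs.

\paragraph{Case 1: $q(\Z_\eps\cap V)\ge0.45$.}
Let $z^+$ maximize $f$ over $V$. Given $z\in V$, choose $\xi\in\mathcal B$ with $\xi^\top(z-z^+)=\sigma(z-z^+)$. By \eqref{eq:common}, some $y'\in V$ is correct for both $I(z,\xi)$ and $I(z^+,-\xi)$. Adding the two inequalities \eqref{eq:Iz} and using $f(y')\le f(z^+)$ gives
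\begin{equation}\label{eq:diam}
\sigma(z-z^+)\le f(z^+)-f(z)+2\eps\qquad(z\in V).
\end{equation}
Next choose $\xi\in\mathcal B$ with $\xi^\top z^+=\sigma(z^+)$, and take $y\in\Z_\eps\cap V$ correct for both $I(z^+,0)$ and $(0,\xi)$. Then $f(y)\ge f(z^+)-\eps$ and $\xi^\top y\le\eps-v(y)$. By \eqref{eq:diam}, $\sigma(y-z^+)\le3\eps$. Since $v(y)\le\eps$,
\[
\sigma(y)\le\xi^\top z^++3\eps\le\xi^\top y+6\eps\le7\eps-v(y)\le6(2\eps-v(y)).
\]
For $z\in V$, put $g=f(y)-f(z)+\eps\ge f(z^+)-f(z)\ge0$. Then \eqref{eq:diam} gives $\sigma(y-z)\le g+5\eps\le6(g+\eps)$. So $\sigma/6$ certifies $y$ at tolerance $2\eps$.

\paragraph{Case 2: $W=\Z_\eps\setminus V$ has $q(W)\ge0.45$.}
Every $y'\in W$ has $\sigma(y')<v(y')\le\eps$. Let $y$ maximize $f$ over $W$, so that $\sigma(y)\le\eps\le2\eps-v(y)$. Fix $z\in V$, put $g=f(y)-f(z)+\eps$, and choose $\xi\in\mathcal B$ with $\xi^\top z=\sigma(z)$. Some $y'\in W$ is correct for both $I(z,0)$ and $I(z,\xi)$. By \eqref{eq:Iz}, $g\ge0$ and $\sigma(z)\le\sigma(y')+g\le g+\eps$. Thus $\sigma(y-z)\le g+2\eps\le6(g+\eps)$, and again $\sigma/6$ certifies $y$ at tolerance $2\eps$.

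\medskip
This proves \eqref{eq:lbgoal}, and the first statement follows as $s\to0$. For the second, take $s=4r^2/\omega_\X$. Then $M\succeq4r^2I$, so every $\xi\in\mathcal B$ has $\|\xi\|_2\le1/2$ and all the perturbations obey the norm bounds. Rearranging \eqref{eq:lbgoal} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:necessary}(a)}

We give one construction for each of the two terms, and use whichever gives the larger factor.

\paragraph{The term $\log N$.}
Let $\X=\{\pm N^{-1/2}\}^N$, $\Z=\{e_1,\dots,e_N\}$, $\gamma=1$, $\mu_i=0$ and $\theta=e_J$ with $J\in[N]$. The uniform design gives $\rho_0\le H:=2N$. Each observation has divergence $1/H$ from an observation under $\theta=0$. If $\E[\tau]\le T/4$ for every $J$, then the first $\lfloor T\rfloor$ samples identify $J$ with probability at least $0.65$. Fano's inequality gives $T/H\ge0.65\log N-\log2$.

\paragraph{The product term: construction.}
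Let $K=N-1$. Let $D$ be the largest integer such that $b^D\le K$ for $b=6400D^2$. Then $D\ge c\log N/\log\log N$. Call $l\in\{0,\dots,D\}^K$ \emph{admissible} if
\[
|\{j:l_j\ge k\}|\le40DKb^{-k}\qquad\text{for all }k\in[D].
\]
Let $\X\subset\R^K$ consist of all vectors with coordinates $x_j=\pm2^{l_j-D}/\sqrt K$, for an admissible $l$ and arbitrary signs. Let $\Z=\{0,e_1,\dots,e_K\}$, $\gamma=0$ and $\theta=K^{-1/2}(1,\dots,1)$.

Draw the constraints at random. Independently for each $j$, draw a level $L_j\in\{0,\dots,D\}$ with $\P[L_j\ge k]=b^{-k}$ for $0\le k\le D$, and an independent uniform index $i_j\in[m]$. Coordinate $j$ of $\mu_i$ is $2^{-L_j}/\sqrt K$ if $i=i_j$, and zero otherwise. All norms are at most one, and the only correct answer is $0$.

If $L$ is admissible, the uniform design on the actions with $l=L$ has a diagonal matrix $A(\lambda)$. It satisfies $\|e_j\|^2_{A(\lambda)^{-1}}=Hv(e_j)^2$, where $H:=4^DK^2\le N^3$. Hence $\rho_0\le H$. Put
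\[
U=H\log(1+m/100)\ge4^D,\qquad T=\lfloor DU/10\rfloor .
\]
Suppose that $\E[\tau]\le T/20$ on every instance with admissible $L$. We derive a contradiction, which suffices because $T\ge cHD\log(2m)$.

Let $\P^{j,k}$ be the joint law of the instance and the run, given $L_j=k$. Let $\P^j$ be the law when coordinate $j$ of every $\mu_i$ is instead set to zero. Under $\P^j$ the arm $e_j$ is safe, so the answer $0$ is incorrect. Write $l_t$ for the level vector of $x_t$, and let $I_j(t)=\sum_{t'\le t}4^{l_{t',j}}$.

\paragraph{A violation stays hidden for a long time.}
Fix $j\in[K]$ and $k\in[D]$. Run the learner for at most $T$ samples, and \emph{interrupt} it, before the observation, if it selects an action that would take $I_j$ above $4^kU$. We claim that the laws of this shortened run under $\P^j$ and $\P^{j,k}$ are within total variation distance $0.05$.

Condition on the other coordinates of the instance. With $a=2^{-k}/\sqrt K$, the likelihood ratio is $\frac1m\sum_i\Lambda_i$, where under $\P^j$
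\[
\Lambda_i=\exp\Big(a\sum_tx_{t,j}\zeta_{t,i}-\frac{a^2}2\sum_tx_{t,j}^2\Big),\qquad a^2\sum_tx_{t,j}^2\le\frac UH .
\]
The sums run over the observed steps. Optional stopping of Gaussian exponential martingales gives $\E[\Lambda_i\Lambda_{i'}]=1$ for $i\ne i'$, and $\E[\Lambda_i^2]\le e^{U/H}$. The $\chi^2$ divergence is therefore at most $(e^{U/H}-1)/m=0.01$. The claim follows because total variation is at most $\frac12\sqrt{\chi^2}$.

Under $\P^{j,k}$, the expected number of levels that are at least $k'$ is at most $1+Kb^{-k'}\le2Kb^{-k'}$. By Markov's inequality and a union bound, $L$ is admissible with probability at least $0.95$. So the uninterrupted learner returns $0$ within $T$ samples with probability at least $1-0.05-0.05-0.1=0.8$. The shortened run returns $0$ with probability at most $0.1$ under $\P^j$, and hence at most $0.15$ under $\P^{j,k}$. It follows that an interruption has probability at least $0.65$ under $\P^{j,k}$.

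\paragraph{Strong measurements are scarce.}
Let $F_{j,k}=\sum_{t\le\tau\wedge T}4^{l_{t,j}}\mathbf 1\{l_{t,j}>k\}$. Admissibility of the actions gives the deterministic bound
\[
\sum_jF_{j,k}\le40DKT\sum_{k'>k}(4/b)^{k'}\le80DKT(4/b)^{k+1}.
\]
Since $\P[L_j=k]\ge b^{-k}/2$, we obtain
\[
\frac1K\sum_j\E^{j,k}[F_{j,k}]\le\frac{640DT\,4^k}{b}\le\frac{4^kU}{100}.
\]
Let $E_{j,k}$ be the event that the run is interrupted and that the earlier steps with $l_{t,j}>k$ contribute at most $4^kU/4$ to $I_j$. This event is determined by the shortened run. By Markov's inequality and the total variation bound,
\[
\frac1K\sum_j\P^j[E_{j,k}]\ge0.65-0.04-0.05>\frac12\qquad\text{for every }k\in[D].
\]
Sum over $k$. Since $\P^j$ does not depend on $k$, there are an index $j$ and a run of at most $T$ steps on which at least $D/2$ of the events $E_{j,k}$ occur.

\paragraph{Counting steps.}
On $E_{j,k}$, the steps $t$ with $4^{k-1}U<I_j(t)\le4^kU$ contribute at least $4^kU-4^D-4^{k-1}U\ge4^kU/2$ to $I_j$. At least $4^kU/4$ of this comes from steps that contribute at most $4^k$ each, so there are at least $U/4$ such steps. These sets of steps are disjoint for different $k$. Thus $T\ge DU/8$, a contradiction. \qed

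\subsection{Proof of Theorem~\ref{thm:necessary}(b)}

Let $\X=\{e_0,\dots,e_K\}$, $\gamma=0$, $\theta=-e_0$ and $\Z=\{e_0,z_1,\dots,z_K\}$, where $z_j=4\eps\sqrt K\,e_j$. Put $a_\pm=\frac1{4\sqrt K}\pm\frac1{4K}$. In the instance $\nu_J$, for $J\in[K]$, coordinate $0$ of $\mu_1$ is zero, coordinate $J$ is $a_-$, and all other coordinates are $a_+$. Then $v(z_J)=\eps(1-K^{-1/2})$, and $v(z_j)=\eps(1+K^{-1/2})$ for $j\ne J$.

Allocate one sample to $e_0$, $16K^2$ samples to $e_J$, and $16K$ samples to each other action. The corresponding norm $\sigma$ satisfies
\[
\sigma(z_J)=\eps-v(z_J),\qquad\sigma(z_j)=\eps<v(z_j)\ \ (j\ne J),\qquad\sigma(z_J-e_0)\le1+\eps .
\]
It therefore certifies $z_J$, and $\rho_\eps\le32K^2$.

In the reference instance $\nu'$, coordinate $0$ of $\mu_1$ is $2\eps$ and all others are $a_+$. No answer is correct there, so the learner stops with probability at most $0.1$. Let $T=\lfloor K^3/20\rfloor$. Under $\nu'$, some $e_J$ with $J\ge1$ is pulled at most $T/K$ times in expectation during the first $T$ steps. The divergence from $\nu'$ to $\nu_J$ over these steps is at most $2\eps^2T+T/(8K^3)<1/8$. By Pinsker's inequality, $\P_{\nu_J}[\tau\le T]\le0.35$. Hence $\E_{\nu_J}[\tau]\ge0.65(T+1)\ge K^3/40$. \qed

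\subsection{Proof of Theorem~\ref{thm:necessary}(c)}

Let $d=1$, $\X=\{1\}$, $\Z=\{0,1\}$, $\gamma=0$, $\theta=1$ and $k=\lceil\log m\rceil$. Let $J+k$ be binomial with parameters $2k$ and $1/2$. Let $Q_0$ and $Q_1$ be the laws of $(1-J^2)/k^2$ given that $J$ is odd and even, respectively. Both are supported in $[-1,1]$. The law $Q_0$ has no positive atom. The only positive atom of $Q_1$ is $k^{-2}$, and it has mass at least $1/(2k)$. Since $\E[(-1)^Jp(J)]=0$ for every polynomial $p$ of degree less than $2k$, the two laws have equal moments of all orders below $k$.

Set $\mu_i=t_i/\sqrt m$, where the $t_i$ are i.i.d.\ from $Q_0$ or from $Q_1$. After $m$ samples, the normalized sums of the constraint signals are sufficient, and they are independent $\mathcal N(t_i,1)$ variables. The density of $\mathcal N(t,1)$ relative to $\mathcal N(0,1)$ is $\sum_jt^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. For one constraint, the two mixture densities therefore have squared $L^2$ distance at most $\sum_{j\ge k}4/j!\le8/k!$. So the two laws of the first $m$ samples are within total variation distance $m\sqrt{2/k!}=o(1)$.

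Under $Q_0$ the answer $0$ is incorrect. Under $Q_1$, with probability $1-o(1)$, the set $I=\{i:t_i>0\}$ has at least $m/(4k)$ elements, and then the answer $1$ is incorrect. Thus $\P[\tau\le m]\le0.2+o(1)$ under $Q_1$. Consequently some instance with $|I|\ge m/(4k)$ has $\E[\tau]\ge m/2$.

A second learner, built for this set $I$, averages the signals in $I$ at each step. It returns $0$ as soon as the likelihood ratio of mean $a=1/(k^2\sqrt m)$ against mean zero reaches $20$. The answer $0$ can be incorrect only if arm $1$ is safe. In that case the ratio is a nonnegative supermartingale, so the error probability is at most $1/20$. On the chosen instance the log-ratio is a Gaussian random walk with drift $a^2|I|/2\ge1/(8k^5)$ and step variance twice the drift. It stops after $O(k^5)$ steps in expectation. Alternating this test with \triage{} at confidence $1/20$ makes it stop also on every other instance with $\rho_0<\infty$. \qed

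\section{Robust Mean Estimation}\label{app:est}

A set $\mathcal S\subseteq\Z$ is \emph{accurate} in a call to \Measure{} if, for all $y,z\in\mathcal S$,
\[
|\vh(z)-v(z)|\le w(z)\qquad\text{and}\qquad|\Dh(y,z)-(f(y)-f(z))|\le w(y-z).
\]
If $\{y,z\}$ is accurate, the definitions immediately give, at tolerance $\eps$,
\begin{equation}\label{eq:sandwich}
3w\text{ settles }(y,z)\ \Longrightarrow\ (y,z)\text{ passes}\ \Longrightarrow\ w\text{ settles }(y,z).
\end{equation}

\begin{lemma}\label{lem:mom}
Given the past, a fixed set $\mathcal S$ is inaccurate in $\Measure(\lambda,n,B)$ with probability at most $\big(m|\mathcal S|+\binom{|\mathcal S|}2\big)e^{-B}$. This is at most $6me^{-B}$ if $|\mathcal S|\le3$, and at most $mN^2e^{-B}$ if $\mathcal S=\Z$.
\end{lemma}

\begin{proof}
For fixed $u$, the variable $u^\top A(\lambda)^{-1}x_tr_t$ has mean $u^\top\theta$. Its second moment is at most $2\|u\|^2_{A(\lambda)^{-1}}$, because $\E[r_t^2\mid x_t]\le2$. By Chebyshev's inequality, a block estimate has error greater than $w(u)$ with probability at most $1/32$. The median has such an error only if more than half of the blocks do, which has probability at most $2^B32^{-B/2}\le e^{-B}$. The same argument applies to each $\mu_i$. A union bound finishes the proof.
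\end{proof}

The first two phases tolerate a small fraction of errors. This is why $\log(1/\delta)$ enters Theorem~\ref{thm:main} additively.

\begin{lemma}\label{lem:fewerrors}
Let $R$ and $B$ be as in Algorithm~\ref{alg:main}, and put $\beta=6me^{-B}$. If $Y_1,\dots,Y_R\in[0,1]$ are adapted and have conditional means at most $\beta$, then $\P[\sum_\ell Y_\ell\ge R/1000]\le\delta N^{-50}$.
\end{lemma}

\begin{proof}
By convexity, $\beta^{-Y_\ell}\le1+Y_\ell/\beta$, which has conditional mean at most $2$. Markov's inequality bounds the probability by $2^R\beta^{R/1000}\le(2/e^2)^R\delta\le e^{-R}\delta$.
\end{proof}

\section{Fair Designs and Multiplicative Weights}\label{app:tools}

For $u\ne0$ and a design $\lambda$, define the precision
\[
\phi_u(\lambda)=\|u\|^{-2}_{A(\lambda)^{-1}}=\min\{\xi^\top A(\lambda)\xi:\ \xi^\top u=1\}.
\]
It is a minimum of linear functions of $\lambda$, so it is concave. In particular $\Phi_\pi$ is convex.

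\begin{proof}[Proof of Lemma~\ref{lem:fair}]
Let $s=10^{-4}$ and $\lambda'=(\lambda+s\lambda^\star)/(1+s)$. Concavity gives $\phi_u(\lambda')\ge(\phi_u(\lambda)+s\phi_u(\lambda^\star))/(1+s)$. Since $\Phi_\pi(\lambda)\le\Phi_\pi(\lambda')+s$,
\[
\E_{(y,z)\sim\pi}\sum_{u\in\{y,z,y-z\}\setminus\{0\}}\log\Big(1+s\,\frac{\phi_u(\lambda^\star)}{\phi_u(\lambda)}\Big)\le s+3\log(1+s)\le4s .
\]
All terms are nonnegative. If the conclusion fails for $(y,z)$, one of its terms exceeds $\log2$. This has probability at most $4s/\log2<0.001$.
\end{proof}

\begin{lemma}[\cite{LW,FS}]\label{lem:mw}
Let $\loss_1,\dots,\loss_R:\Z\to[0,1]$ be arbitrary, and let $p_\ell(z)\propto2^{-\sum_{j<\ell}\loss_j(z)}$. Then every $z\in\Z$ satisfies
\[
\sum_\ell\loss_\ell(z)\ge\frac12\sum_\ell\E_{z'\sim p_\ell}[\loss_\ell(z')]-\log N .
\]
\end{lemma}

\begin{proof}
Since $2^{-a}\le1-a/2$ on $[0,1]$, the final total weight is at most $N\exp(-\frac12\sum_\ell\E_{p_\ell}[\loss_\ell])$. It is also at least the weight of $z$, which is at least $\exp(-\sum_\ell\loss_\ell(z))$.
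\end{proof}

\section{Safe Best-Arm Identification}\label{app:main}

\subsection{Preliminaries}

Put $\eta=\eps/2$ and $T=1+\rho_\eta$, which we assume is finite. Fix a design $\lambda^\star$ and an arm $\ys$ such that $\sigma=\sigma_{\lambda^\star,T}$ certifies $\ys$ at tolerance $\eta$. Define
\[
h=\eps-v(\ys),\qquad g(z)=f(\ys)-f(z)+\eta .
\]
The certificate says that
\begin{equation}\label{eq:witness}
\sigma(\ys)\le h-\eta,\qquad\text{and every $z\in\Z$ has}\quad\sigma(z)<v(z)\quad\text{or}\quad\sigma(z-\ys)\le g(z).
\end{equation}
In particular $h\ge\eta$ and $v(\ys)\le\eta$. Set $\alpha_\star=0$ if $v(\ys)\le0$, and $\alpha_\star=\eta$ otherwise, so that $v(\ys)\le\alpha_\star$. The set of \emph{good} arms is
\[
\G=\Big\{z\in\Z:\ f(z)\ge f(\ys)-\tfrac56\eta,\quad\sigma(z-\ys)\le4\eta,\quad\eps-v(z)\ge h/4\Big\}.
\]
It contains $\ys$.

\begin{lemma}\label{lem:good}
The norm $\sigma/24$ certifies every $y\in\G$ at tolerance $\eps$.
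\end{lemma}

\begin{proof}
We have $\sigma(y)\le h+3\eta\le4h\le16(\eps-v(y))$. Fix $z\in\Z$. If $\sigma(z)<v(z)$, the first alternative in \eqref{eq:settle} holds. Otherwise $0\le\sigma(z-\ys)\le g(z)$, and
\[
\sigma(y-z)\le g(z)+4\eta\le24\big(g(z)+\eta/6\big)\le24\big(f(y)-f(z)+\eps\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bad}
Every $z\in\Z\setminus\G$ satisfies at least one of
\[
\mathrm{(U)}\quad\sigma(z)<3\big(v(z)-\alpha_\star\big),\qquad\qquad\mathrm{(V)}\quad\sigma(z-\ys)\le2g(z).
\]
\end{lemma}

\begin{proof}
The second alternative in \eqref{eq:witness} implies (V), so suppose that $\sigma(z)<v(z)$. If $\alpha_\star=0$ or $v(z)\ge3\eta/2$, then (U) holds. In the remaining case $v(\ys)>0$ and $v(z)<3\eta/2$. Then $h<2\eta$ and $\sigma(\ys)<\eta$, so $\sigma(z-\ys)\le5\eta/2$ and $\eps-v(z)>\eta/2>h/4$. Thus $z$ meets the last two conditions in the definition of $\G$, and must fail the first. This gives $g(z)>11\eta/6$, and (V) follows.
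\end{proof}

In a call to \Measure, say that a pair $(y,z)$ is \emph{covered} if $w(u)\le\sigma(u)/150$ for all $u\in\{y,z,y-z\}$. Call a stage \emph{large} if $n\ge2^{34}T$. In a large stage $800\sqrt{T/n}\le1/150$. Lemma~\ref{lem:fair} then shows that, in every call $\Measure(\Fair(\pi),n,B)$,
\begin{equation}\label{eq:covered}
\pi\{\text{pairs that are not covered}\}\le0.001 .
\end{equation}

\subsection{The Three-Arm Rule}

The next lemma makes no assumption on the widths of the directions that involve $\ys$.

\begin{lemma}[Key lemma]\label{lem:key}
Suppose that $z,z'\notin\G$, that $(z,z')$ is covered, and that $\{\ys,z,z'\}$ is accurate. Then $\Drop_{\alpha_\star}(\ys,z,z')\ne\ys$.
\end{lemma}

\begin{proof}
Accuracy gives $v(a)-2w(a)\le\vl(a)\le v(a)$ for each entry $a$.

\emph{Step 1.} Since $\vl(\ys)\le v(\ys)\le\alpha_\star$, this step does not return $\ys$. If $z$ satisfies (U), then $\vl(z)\ge v(z)-\sigma(z)/75>\alpha_\star$, so this step applies. The same holds for $z'$. If the rule goes beyond Step 1, Lemma~\ref{lem:bad} therefore shows that both $z$ and $z'$ satisfy (V).

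\emph{Step 2.} Suppose that this step returns $\ys$, say from the pair $\ys,z$. Then $\vl(z)\le\vl(\ys)$, and accuracy gives $|f(\ys)-f(z)|\le5\eps/12=\frac56\eta$. By (V), $\sigma(z-\ys)\le4\eta$, and hence $\sigma(z)\le h+3\eta\le4h$. Since $(z,z')$ is covered,
\[
v(z)\le\vl(z)+2w(z)\le v(\ys)+\frac{8h}{150}.
\]
Thus $\eps-v(z)\ge h/4$. So $z\in\G$, a contradiction.

\emph{Step 3.} Let $P=w(\ys-z)+w(\ys-z')+w(z-z')$. By coverage, the triangle inequality and (V),
\[
75\,w(z-z')\le\tfrac12\sigma(z-z')\le g(z)+g(z').
\]
Accuracy now gives
\[
S(\ys)\ge g(z)+g(z')-2\eta-P-75\,w(z-z')\ge-2\eta-P .
\]
It remains to find an entry whose score is strictly below $-2\eta-P$.

Because $\Dh$ is antisymmetric, the three scores sum to $-75P$. If $P>\eta/12$, the smallest score is at most $-25P<-2\eta-P$.

If $P\le\eta/12$, name the entries $a,b,c$ so that $f(a)\le f(b)\le f(c)$. Step 2 did not apply, so accuracy gives
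\[
f(b)-f(a)>\tfrac56\eta-2w(a-b),\qquad f(c)-f(b)>\tfrac56\eta-2w(b-c).
\]
Consequently
\[
S(a)\le-2\big(f(b)-f(a)\big)-\big(f(c)-f(b)\big)+P<-\tfrac52\eta+5P\le-2\eta-P .\qedhere
\]
\end{proof}

\subsection{Learning a Certifying Design}

The probabilities in the next two lemmas are conditional on the history before the phase in question.

\begin{lemma}\label{lem:phase1}
In a large stage, $\bar p(\G)\ge1/30$ with probability at least $1-\delta N^{-50}$.
\end{lemma}

\begin{proof}
Consider the run with $\alpha=\alpha_\star$. The rule returns one of its entries and does not depend on their order. Three independent draws from $p_\ell$ are exchangeable, so $\E_{y\sim p_\ell}[\loss_\ell(y)]\ge1/3$ whatever the estimates are. Lemma~\ref{lem:mw} gives
\[
\sum_\ell\loss_\ell(\ys)\ge\frac R6-\frac R{50}.
\]
Let $Y_\ell$ be the mass, under $p_\ell\otimes p_\ell$, of the pairs $(z,z')$ for which $\{\ys,z,z'\}$ is inaccurate in round $\ell$. The distribution $p_\ell$ is determined before that round. By Lemmas~\ref{lem:mom} and~\ref{lem:fewerrors}, $\sum_\ell Y_\ell\le R/1000$ with the stated probability. Lemma~\ref{lem:key} and \eqref{eq:covered} give
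\[
\loss_\ell(\ys)\le2p_\ell(\G)+0.001+Y_\ell .
\]
Hence $\frac1R\sum_\ell p_\ell(\G)\ge\frac12\big(\frac16-\frac1{50}-0.002\big)>\frac1{15}$. This run supplies half of the average $\bar p$.
\end{proof}

\begin{lemma}\label{lem:phase2}
Suppose that the stage is large and that $\bar p(\G)\ge1/30$. Let $\bar w=8\sigma_{\bar\lambda,n}$. With probability at least $1-(N^2+1)\delta N^{-50}$, the norm $\bar w/3$ certifies some arm at tolerance $\eps$.
\end{lemma}

\begin{proof}
Let $Y_\ell$ be the $\pi_\ell$-mass of the pairs that are inaccurate in round $\ell$ of Phase 2. Apply Lemmas~\ref{lem:mom} and~\ref{lem:fewerrors} to this sequence and, for each fixed pair, to the indicators of its being inaccurate. With the stated probability, $\sum_\ell Y_\ell\le R/1000$ and each pair is inaccurate in at most $R/1000$ rounds. Assume that this holds.

Suppose that $y\in\G$ and that $(y,z)$ is covered and accurate in some round. Then $3w\le\sigma/24$ on the vectors $y$, $z$ and $y-z$. By Lemma~\ref{lem:good} and \eqref{eq:sandwich}, the pair passes. Using \eqref{eq:covered}, we obtain
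\[
\sum_{y\in\G}\bar p(y)\sum_\ell\P_{z\sim q_\ell(\cdot\mid y)}\big[(y,z)\text{ does not pass in round }\ell\big]\le0.002R .
\]
So the inner sum is at most $0.06R$ for some $y\in\G$. Fix this $y$, and apply Lemma~\ref{lem:mw} to $q_\ell(\cdot\mid y)$ with the indicator of passing as the loss. For every $z\in\Z$, the pair $(y,z)$ passes in at least $0.47R-0.02R=0.45R$ rounds.

Fix $z$, and write $w_\ell=8\sigma_{\lambda_\ell,n}$. By \eqref{eq:sandwich}, $w_\ell$ settles $(y,z)$ in at least $0.449R$ rounds. Hence there is a set $I$ of at least $R/9$ rounds in which it does so through the same alternative of \eqref{eq:settle}. For every $u\ne0$, concavity gives
\[
\phi_u(\bar\lambda)\ge\frac1R\sum_{\ell\in I}\phi_u(\lambda_\ell)\ge\frac19\min_{\ell\in I}\phi_u(\lambda_\ell).
\]
Thus $\bar w(u)/3\le\max_{\ell\in I}w_\ell(u)$ for every $u$, and $\bar w/3$ settles $(y,z)$. As $z$ was arbitrary, $\bar w/3$ certifies $y$.
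\end{proof}

\subsection{Algorithm Correctness and Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mom}, $\Z$ is accurate in Phase 3 of stage $k$ except with probability $\delta/(4k^2)$. When it is accurate, \eqref{eq:sandwich} shows that any returned arm is certified by $w$, and so lies in $\Z_\eps$. The probability of an incorrect answer is therefore at most $\sum_k\delta/(4k^2)<\delta/2$. This argument applies to every instance, whether or not $\rho_{\eps/2}$ is finite.

Now let $\rho_{\eps/2}<\infty$ and consider a large stage. The width in its Phase 3 is $w=\bar w/9$. If the conclusions of Lemmas~\ref{lem:phase1} and~\ref{lem:phase2} hold, then $3w$ certifies some arm $y$. If $\Z$ is also accurate in Phase 3, then every pair $(y,z)$ passes by \eqref{eq:sandwich}, and the algorithm stops. Given that a large stage is reached, it therefore fails to stop with probability at most
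\[
(N^2+2)N^{-50}\delta+\delta/4\le\delta/3 .
\]
The first large stage is $k_0=34+\lceil\log_2T\rceil$. With probability at least $1-\delta$, the algorithm stops by stage $k_0$ with a correct answer. Stage $k$ uses
\[
2^k(3RB+81B_k)\le C\,2^k\Big(\log(2m)\log N+\log\frac1\delta+\log k\Big)
\]
samples, and summing over $k\le k_0$ gives the stated bound. Finally, stage $k_0+j$ is reached with probability at most $3^{-j}$. Since $\sum_{j\ge0}(2/3)^j(1+\log(1+j))<\infty$, the same bound holds in expectation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

Take any $T>2\max\{H^{\rm safe}_\eps,H^{\rm opt}_\eps\}$. For each of the two objectives choose a design with value below $T/2$. Let $\lambda$ be their average, and now write $\sigma=\sigma_{\lambda,T}$. Let $y$ maximize $f$ over $\{z\in\Z:v(z)\le\eps/4\}$, and put $D(z)=f(y)-f(z)$. We have $\Delta^\eps(z)\le D(z)$ and $\min_i|\gamma-\mu_i^\top z|\le|v(z)|$. Hence every $z\in\Z$ satisfies
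\[
\sigma(z)\le|v(z)|+v(z)_++D(z)_++\eps,\qquad\sigma(z-z_*)\le v(z)_++D(z)_++\eps .
\]
For $z=y$ these give $\sigma(y)\le6(\eps/2-v(y))$ and $\sigma(y-z_*)\le5\eps/4$.

Fix $z\in\Z$. If $v(z)>\max\{D(z),\eps/4\}$, the first inequality gives $\sigma(z)<7v(z)$. Otherwise $D(z)\ge0$, either by the choice of $y$ or because $D(z)\ge v(z)>\eps/4$. In that case $v(z)_+\le D(z)+\eps/4$, and
\[
\sigma(y-z)\le\sigma(y-z_*)+\sigma(z-z_*)\le2D(z)+\tfrac52\eps\le5\big(D(z)+\eps/2\big).
\]
So $\sigma/7$ certifies $y$ at tolerance $\eps/2$, and $\rho_{\eps/2}\le49T$. Letting $T$ decrease to $2\max\{H^{\rm safe}_\eps,H^{\rm opt}_\eps\}$ completes the proof. \qed

\end{document}
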